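# Estimating Polynomially Parametrized Spatial Covariance Matrices from One Gaussian Realization, without Design or Conditioning Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spatial data are usually observed once, at irregular sites, so the covariance needed for kriging must be estimated without replicates. We consider one realization of a centred Gaussian $n$-vector whose covariance matrix, or its inverse, has entries that are polynomials of degree at most $q$ in $p$ parameters. This includes variance component models, and low rank plus nugget models with a parametrized Cholesky factor on multi-resolution knots. We construct an estimator with risk at most $Cp\log(eq)$, in a squared relative Frobenius loss that charges each eigenvalue at most one. The constant $C$ is universal: the bound does not involve the number or position of the sites, the rank, the condition number or the size of the parameter set. If the nugget $\sigma^2$ is known, the total mean squared error of plug-in kriging at the observation sites exceeds that of oracle kriging by at most $C\sigma^2p\log(eq)$. Both orders are optimal in the worst case over such models, whereas maximum likelihood can have loss of order $n$ with three parameters. The bounds extend to model selection and to misspecified covariances. For polynomial covariances with a bounded ratio of variance to nugget, we also match oracle kriging at a randomly chosen unobserved site at rate $\sqrt{p\log(eq)/n}$. The results are statistical, and we do not give an algorithm that is polynomial in $p$.

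**Keywords.** Covariance estimation; Single realization; Empirical BLUP; Fixed rank kriging; Model selection; Gaussian chaos.

## 1 Introduction

The best linear unbiased predictor (BLUP) of a spatial process depends on its covariance, and in most applications that covariance has to be learned from the very realization that is to be predicted. Fixed rank kriging (Cressie and Johannesson, 2008) writes a non-stationary covariance matrix as $\sigma^2I+R\Omega R'$, where the columns of $R$ are basis functions attached to multi-resolution knots. Nandy, Lim and Maiti (Report RM 710) asked whether the active knots, the rank and the matrix itself can all be found from one realization. They proposed a group LASSO on the rows of the Cholesky factor of $\Omega$.

Their consistency argument bounds the smallest eigenvalue of $XX'/n$ from below (their Lemma 7), but that matrix has rank one. For unrestricted $\Omega$ the difficulty is real, since a variance that belongs to a single random effect is seen only once. We do not use their results, but we take up their question in general form. How much structure is needed to replace repetition, and what does ignorance of the covariance cost in prediction?

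The classical answers are asymptotic and need regularity conditions on the design and the Fisher information. See Mardia and Marshall (1984) and Jiang (1996) for estimation, and Kackar and Harville (1984) and Prasad and Rao (1990) for prediction. On a fixed domain these conditions often fail (Stein, 1999), and families tend to be treated one at a time, as in Qaqish, Banerjee and Li (2026). Recent finite sample results concern replicated data (Ozminkowski, Jiang and Neykov, 2026) or tuning over a compact set under envelope conditions (Barnhard, 2026). Discretizing a smooth $p$-parameter model, as in Barron and Cover (1991), gives a cost of order $p\log(n\chi)$, where $\chi$ measures the conditioning of the model. To our knowledge, bounds free of both $n$ and $\chi$ have been published only for special structures. The main ones are exchangeable models (James and Stein, 1961; Efron and Morris, 1972) and ordered commuting families (Bellec and Yang, 2019, who also allow a non-random signal).

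We prove such a bound for every Gaussian model whose covariance or precision matrix is polynomial in its parameters. At fixed degree, each parameter costs a constant in estimation, and a constant multiple of the known nugget in total prediction error at the observation sites. The matrices need not commute, the model need not be convex, and the parameters need not be bounded or identifiable. Removing $n$ from the bound matters under infill sampling, where information about a parameter can grow arbitrarily slowly. Our estimator is consistent however slow that growth is (Corollary 2).

The main tool, Lemma 4, says that the quadratic forms needed to compare covariance matrices stay close to their means, uniformly over the model and with no dependence on $n$. We replace each $n\times n$ resolvent by a small random linear system, and then count the solutions of that system by an algebraic argument. Several ingredients are borrowed. Estimation by pairwise comparison follows Birgé (2006) and Baraud, Birgé and Sart (2017). The random reduction is modelled on the extraction argument of Dudley (1978) and on the range finder of Halko, Martinsson and Tropp (2011). The decoupling and self-bounding step follows Krahmer, Mendelson and Rauhut (2014).

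Section 2 defines the estimator and Section 3 states the results. Section 4 deals with computation, Section 5 gives examples, and Section 6 discusses limitations. Assumptions and proofs are in the appendices.

## 2 Pairwise score comparisons for estimating a covariance matrix

We observe $X=(X(s_1),\dots,X(s_n))'$ at arbitrary sites. The motivating model is

$$X=Z\beta+\pi+\epsilon,\qquad \operatorname{var}(\pi)=\Sigma,\qquad \operatorname{var}(X)=\Xi=\sigma^2I+\Sigma. \tag{1}$$

Until Section 3.1 we take $Z\beta=0$ and $X\sim N(0,\Xi)$. Throughout, $C$ and $c$ are positive universal constants whose values may change.

A *polynomial model* with $p\ge1$ parameters and degree $q\ge1$ is a set $\mathcal M=\{\Xi_\theta:\theta\in\Theta\}$ of positive definite matrices, where $\Theta\subset\mathbb R^p$ is arbitrary. We require the entries of $\Xi_\theta$ (*covariance type*) or of $\Xi_\theta^{-1}$ (*precision type*) to be polynomials in $\theta$ of degree at most $q$. Variance components and conditional autoregressions have $q=1$. The model $\sigma^2I+R\Phi_\theta\Phi_\theta'R'$ with $\Phi_\theta$ linear in $\theta$ has $q=2$, whether $\sigma^2$ is known or is one of the parameters.

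To allow selection of knots, take a countable list of polynomial models $\mathcal M_m$ with weights $\Delta_m\geq0$ such that $\sum_me^{-\Delta_m}\le1$. Put

$$D_m=p_m\log(eq_m)+\Delta_m .$$

For a single model we take $\Delta=0$.

For positive definite $\Xi$ and $\Psi$, let $K=(\Psi-\Xi)(\Psi+\Xi)^{-1}$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\Xi^{-1}\Psi$. Our loss is

$$d^2(\Xi,\Psi)=\operatorname{Tr}K^2=\sum_{i=1}^n\Big(\frac{\lambda_i-1}{\lambda_i+1}\Big)^2 . \tag{2}$$

It is symmetric, and it is unchanged by invertible linear transformations of the data. It is not divided by $n$. Near $\Psi=\Xi$ it behaves like $\frac14\|\Xi^{-1/2}(\Psi-\Xi)\Xi^{-1/2}\|_F^2$. For $0<\delta\le1$, the variances $a'\Xi a$ and $a'\Psi a$ agree within a factor $1+\delta$ for all $a$ in a subspace of codimension at most $9d^2/\delta^2$ (Lemma 5).

We measure the evidence that a competitor $\Psi$ provides against $\Xi$ by

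$$G(\Xi,\Psi)=\big\{2X'(\Xi+\Psi)^{-1}KX-\operatorname{Tr}K\big\}+\tfrac14\big\{\operatorname{Tr}K^2+(KX)'\Xi^{-1}KX\big\}. \tag{3}$$

The first bracket is the derivative of the log-likelihood in the direction $\Psi-\Xi$, evaluated at the midpoint $(\Xi+\Psi)/2$. For $\Xi\in\mathcal M_m$ define

$$Q_n(\Xi,m)=\sup_{m'}\ \sup_{\Psi\in\mathcal M_{m'}}\{G(\Xi,\Psi)-\tau D_{m'}\}+\tau D_m . \tag{4}$$

Here $\tau=2C_0$, where $C_0$ is the universal constant of Lemma 4. The estimator $(\widehat\Xi,\widehat m)$ is any measurable choice with $Q_n(\widehat\Xi,\widehat m)\le\inf Q_n+1$ (see Remark 1). For a single model the penalties cancel, and there is nothing to tune.

## 3 Main Result

Let $\mathrm{KL}(\Xi,\Psi)$ be the Kullback–Leibler divergence of $N(0,\Xi)$ with respect to $N(0,\Psi)$, and put

$$\mathcal B(\Xi)=\inf_m\ \inf_{\Psi\in\mathcal M_m}\{\mathrm{KL}(\Xi,\Psi)+D_m\}.$$

For a single correctly specified model, $\mathcal B(\Xi)=p\log(eq)$.

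**Theorem 1** (Estimation of $\Xi$). *Let $X\sim N(0,\Xi)$, and let $\widehat\Xi$ be computed from any list of polynomial models, as in* (A 1)–(A 2).

*(i) If $\Xi\in\mathcal M_m$, then for every $x\ge0$,*
$$\mathbb P\{d^2(\Xi,\widehat\Xi)>C(D_m+x)\}\le e^{-x}.$$

*(ii) For every positive definite $\Xi$, we have $\mathbb E\,d^2(\Xi,\widehat\Xi)\le C\mathcal B(\Xi)$.*

The first consequence concerns the rank, which is allowed to be as large as $n$.

**Corollary 1** (Estimation of the rank). *In the setting of Theorem 1, let $\Xi=\sigma^2I+\Sigma$ with $\sigma^2$ known. Suppose that $\Sigma$ has rank $r$ and that its nonzero eigenvalues exceed $3\sigma^2$. If $\hat r$ is the number of eigenvalues of $\widehat\Xi$ above $2\sigma^2$, then $\mathbb E|\hat r-r|\le C\mathcal B(\Xi)$.*

**Corollary 2** (Consistency along any sequence of sites). *Let $\Xi_{n,\theta}$ be the covariance matrix of the first $n$ terms of a centred Gaussian sequence. Suppose that these matrices form polynomial models with the same degree and the same compact $\Theta$. Let $f$ be a continuous function on $\Theta$ such that $d^2(\Xi_{n,\theta},\Xi_{n,\vartheta})\to\infty$ whenever $f(\theta)\ne f(\vartheta)$. Then $f(\hat\theta_n)\to f(\theta)$ in probability under every $\theta$, where $\widehat\Xi=\Xi_{n,\hat\theta_n}$.*

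When the covariances are bounded by constant multiples of one another, the condition on $f$ is exactly microergodicity (Stein, 1999), which is necessary for consistent estimation.

We turn to prediction. In model (1) the oracle BLUP of $\pi$ is $\tilde\pi=X-\sigma^2\Xi^{-1}X$. Its plug-in version is $\hat\pi=X-\sigma^2\widehat\Xi^{-1}X$.

**Theorem 2** (Kriging at the observation sites). *Assume* (A 1)–(A 3), *so that the nugget $\sigma^2$ is known and every matrix in the list dominates $\sigma^2I$. Then*
$$\mathbb E\|\hat\pi-\pi\|^2\le\mathbb E\|\tilde\pi-\pi\|^2+C\sigma^2\mathcal B(\Xi).$$

The oracle risk equals $\sigma^2\operatorname{Tr}(\Sigma\Xi^{-1})$. Hence the ratio of the two risks tends to one whenever $\mathcal B(\Xi)$ is negligible compared with the degrees of freedom of the oracle.

Now suppose that $X_i$ is not observed. Its kriging predictor under $\Psi$ is
$$k_i(\Psi)=X_i-(\Psi^{-1}X)_i/(\Psi^{-1})_{ii},$$
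which does not depend on $X_i$. Suppose that every matrix in the list satisfies $\Psi\succeq\sigma_0^2I$ and $\max_j\Psi_{jj}\le b\sigma_0^2$, with known $\sigma_0$ and $b$. Add independent $N(0,b\sigma_0^2)$ noise to each observed coordinate, and fill coordinate $i$ with an independent $N(0,b\sigma_0^2/2)$ draw. Apply (4) to this vector with the models $\mathcal M_m+b\sigma_0^2I$, and subtract $b\sigma_0^2I$ from the result. Call the outcome $\widehat\Xi^{(i)}$.

**Theorem 3** (Kriging at an unobserved site). *Assume* (A 1), (A 2) *and* (A 4), *so that the models are of covariance type and obey the two bounds above. If $\Xi\in\mathcal M_m$, then for $0<\delta<1$,*
$$\frac1n\sum_{i=1}^n\mathbb P\Big\{\big|k_i(\widehat\Xi^{(i)})-k_i(\Xi)\big|^2>\frac{Cb^5}{\delta^4}\,\frac{\sigma_0^2D_m}{n}\Big\}\le\delta .$$

If the sites are drawn independently from any distribution and labelled in random order, the bound applies to a new site from that distribution.

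The next theorem shows that the order in Theorems 1 and 2 cannot be improved in general, and that likelihood maximization does not attain the bound of Theorem 1.

**Theorem 4** (Sharpness).

*(i) For all $p,q\ge1$ there are an $n$ and a covariance type model with $p$ parameters, degree $q$ and known nugget $\sigma^2=1$ with the following property. For every estimator the maximal risk in $d^2$ is at least $cp\log(eq)$, and for every predictor of $\pi$ the maximal excess risk over $\tilde\pi$ is at least $cp\log(eq)$.*

*(ii) For every even $n\ge4$ there are a covariance type model with $p=3$ and $q=1$, and a member $\Xi$ of it, for which the maximum likelihood estimator has $d^2\ge(n-2)/98$ with probability at least $0.8$.*

### 3.1 Extension to the case $Z\beta\ne0$

Let the columns of $F$ be an orthonormal basis for the orthogonal complement of the column space of $Z$. Apply (4) to the contrasts $F'X$ with the models $F'\mathcal M_mF$, and let $\widehat\Xi$ be the $n\times n$ matrix at the selected parameter. The universal kriging predictor of $Y=Z\beta+\pi$ under $\Psi$ is
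$$Y(\Psi)=X-\sigma^2F(F'\Psi F)^{-1}F'X .$$

**Theorem 5.** *Suppose that $X-Z\beta$ satisfies* (A 1)–(A 3), *that the models are of covariance type, and that $\operatorname{rank}Z<n$. Then for every $\beta$,*
$$\mathbb E\,d^2(\Xi,\widehat\Xi)\le C\mathcal B(\Xi)+2\operatorname{rank}Z,$$
$$\mathbb E\|Y(\widehat\Xi)-Y\|^2\le\mathbb E\|Y(\Xi)-Y\|^2+C\sigma^2\mathcal B(\Xi).$$

## 4 Algorithm

For a single model we have $Q_n\ge G(\Xi,\Xi)=0$, so the following search returns a valid estimator.

```
Algorithm 1  Pairwise score estimator for a single model
1: for t = 1, 2, 3, ... do
2:     decide whether some θ in Θ has G(Ξ_θ, Ξ_ϑ) ≤ t for all ϑ in Θ
3:     if so, return Ξ_θ for one such θ
4: end for
```

The function $G(\Xi_\theta,\Xi_\vartheta)$ is rational in $2p$ variables, of degree $O(nq)$. Fix $p$, $q$ and a semialgebraic set $\Theta$. Quantifier elimination (Basu, Pollack and Roy, 2006) then carries out each pass in a number of arithmetic operations polynomial in $n$. If the model is correct, the proof of Theorem 1 shows that the expected number of passes is at most $Cp\log(eq)$. The exponent of $n$ grows with $p$, so this is not a practical method for large models.

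## 5 Examples

### 5.1 Multi-resolution knots

At resolution $j=1,\dots,J$, place knots at the centres of the $4^j$ dyadic squares of the unit square. Let $R$ be any $n\times L$ basis matrix for these knots, and let $\sigma^2$ be known.

*Selecting knots by region.* For each resolution choose a quadtree partition, and let $k$ be the total number of cells. Take independent effects with one variance per cell. A zero variance deletes the knots in that cell. This is a model with $p=k$ and $q=1$. The trees have at most $4k/3$ nodes in total, and one bit per node is a prefix code, so $\Delta=k$ is admissible. Thus, without knowing the partitions,
$$\mathbb E\,d^2(\Xi,\widehat\Xi)\le Ck,\qquad \mathbb E\|\hat\pi-\pi\|^2-\mathbb E\|\tilde\pi-\pi\|^2\le C\sigma^2k .$$
Under the eigenvalue condition of Corollary 1, $\hat r/r\to1$ in probability as soon as $k=o(r)$.

*Smoothly varying variances.* Suppose instead that the independent effect at a knot $t$ of resolution $j$ has variance $a_jf(t)$, where $|\log f(t)-\log f(t')|\le\|t-t'\|^\alpha$ and $0<\alpha\le1$. For each $l\geq0$, use the model in which $f$ is constant on each of $k=4^l$ squares. It has $p=J+k$ and $q=2$, and we take $\Delta=l+1$. The divergence between the true and the approximating laws of the effects is at most $CLk^{-\alpha}$, and passing from the effects to $X$ cannot increase it. Optimizing over $k$ gives $\mathcal B(\Xi)\le CL^{1/(1+\alpha)}$. This holds for every set of sites and all $a_j\ge0$, without knowledge of $\alpha$.

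### 5.2 Other covariance families

*Latent precision models.* Lattice kriging (Nychka et al., 2015) uses $\Xi=\sigma^2I+RP_\theta^{-1}R'$, where $P_\theta$ is an $L\times L$ polynomial matrix of degree $q$. Treating $1/\det P_\theta$ as an extra parameter gives a polynomial model of degree at most $qL$. Hence $\mathcal B\le(p+1)\log(eqL)$, whatever the conditioning. The factor $\log L$ cannot be removed in general (Remark 3).

*Analytic families.* Let $\Xi_\theta\succeq\sigma^2I$ on $[-1,1]^p$. Suppose that it extends holomorphically to a product of Bernstein ellipses with parameter $\varrho>1$, with operator norm at most $\chi\sigma^2$. The Chebyshev coefficient with multi-index $a$ then has norm at most $2^p\chi\sigma^2\varrho^{-|a|}$. So truncation at degree $O_\varrho(p+\log(n\chi))$ has error at most $\sigma^2/n$. Adding $\sigma^2I/n$ gives a polynomial $\Psi_\theta$ with $\Xi_\theta\preceq\Psi_\theta\preceq(1+2/n)\Xi_\theta$, and hence $\mathrm{KL}(\Xi_\theta,\Psi_\theta)\le1$. Therefore
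$$\mathcal B\le C_\varrho\,p\log\{2p+\log(n\chi)\}.$$
For exponential or squared exponential covariances with a fixed nugget, and with variance and range in compact subsets of $(0,\infty)$, this is $O(\log\log n)$ for every design.

## 6 Discussion

For Gaussian polynomial models, a small number of parameters is enough to replace repetition, with no condition on the rank, the design or the conditioning. This suggests using many knots that share few parameters. An unrestricted $r\times r$ Cholesky factor has more parameters than its rank, and for it our estimation bound is no better than a trivial one.

Stein (2014) showed that low rank models can approximate a field poorly in Kullback–Leibler divergence. Theorems 1 and 2 complement that finding. The same divergence is the only approximation term in our bounds, and raising the rank adds nothing to the estimation term unless it adds parameters or raises the degree.

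We have not found an estimator with these guarantees whose running time is polynomial in $p$. We also do not know whether the dependence on $b$ in Theorem 3 can be weakened substantially. Gaussianity is used throughout, and the constants have not been optimized.

# Appendices

## A Assumptions

**(A 1)** $X\sim N(0,\Xi)$ with $\Xi$ positive definite.

**(A 2)** The $\mathcal M_m$ form a countable list of nonempty polynomial models, and $\sum_me^{-\Delta_m}\le1$.

**(A 3)** $X=\pi+\epsilon$, where $\pi$ is centred Gaussian and independent of $\epsilon\sim N(0,\sigma^2I)$. The value $\sigma^2>0$ is known, and every matrix in the list satisfies $\Psi\succeq\sigma^2I$.

**(A 4)** The models are of covariance type. Every matrix in the list satisfies $\Psi\succeq\sigma_0^2I$ and $\max_j\Psi_{jj}\le b\sigma_0^2$, for known $\sigma_0>0$ and $b\ge1$.

**Remark 1.** Since $K=I-2\Xi(\Xi+\Psi)^{-1}$ and $(\Xi+\Psi)^{-1}\preceq\Xi^{-1}$, the function $G$ is locally bounded and locally Lipschitz in $(\Xi,X)$, uniformly in $\Psi$. So $Q_n$ is finite and continuous. A measurable estimator is obtained by enumerating countable dense subsets of the parameter sets and taking the first point within $1$ of the infimum. All suprema below may likewise be taken over countable sets.

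**Remark 2.** Theorem 1 needs no nugget. In Theorem 3 the nugget may be unknown, with $\sigma_0^2$ a lower bound for it.

## B Proofs of theorems and lemmas

For a positive definite matrix $A$, write $H(A)=(A-I)(A+I)^{-1}$. This matrix is symmetric and has operator norm at most one. Also $H(A^{-1})=-H(A)$.

**Lemma 1** (Reduction to a small linear system). *Let $H=H(A)$ satisfy $\operatorname{Tr}H^2\le k$, and let $z=Hv$ for some $v\in\mathbb R^n$. Let $W$ be an $n\times\nu$ standard Gaussian matrix with $\nu\ge8k+2$, and put $U=(A-I)[v,W]$. Let $z_W$ be the projection of $z$ on the column space of $U$ for the inner product $x'(A+I)y$. Then*
$$\mathbb E\|z_W-z\|^2\le128\,k\|z\|^2/\nu .$$

*Proof.* Put $B=(A-I)/2$. Then $(I+B)z=Bv$, that is, $z=Bv-Bz$. For each $w\in\mathbb R^\nu$ the vector $Bv-BWw$ lies in the column space of $U$, and it differs from $z$ by $B(z-Ww)$. Since $A+I\succeq I$,
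$$\|z_W-z\|^2\le\min_w\|T(z-Ww)\|^2,\qquad T=(A+I)^{1/2}B .$$

Work in an eigenbasis of $A$, in which $W$ is still standard Gaussian. Let block 1 consist of the eigenvalues $\lambda>3$ and block 2 of the others, and write $h=(\lambda-1)/(\lambda+1)$. In block 1 we have $h>1/2$, so its size $r$ is at most $4k$. In block 2 the eigenvalues of $T^2$ are $(\lambda+1)^3h^2/4\le16h^2$, so $\|T_2\|_F^2\le16k$.

Let $\Pi$ be the orthogonal projection on $\ker W_1$, which has dimension $\nu-r$ almost surely. Choose
$$w=W_1^+z_1+\Pi W_2'z_2/(\nu-r).$$
Then $W_1w=z_1$, and
$$z_2-W_2w=-W_2W_1^+z_1+\{I-W_2\Pi W_2'/(\nu-r)\}z_2 .$$
The inverse Wishart mean is $\mathbb E(W_1W_1')^{-1}=I/(\nu-r-1)$. Hence
$$\mathbb E\|T_2W_2W_1^+z_1\|^2=\frac{\|T_2\|_F^2\|z_1\|^2}{\nu-r-1}.$$
Given $W_1$, the matrix $W_2\Pi W_2'$ is Wishart with $\nu-r$ degrees of freedom. Hence
$$\mathbb E\big\|T_2\{I-W_2\Pi W_2'/(\nu-r)\}z_2\big\|^2=\frac{\|T_2\|_F^2\|z_2\|^2+\|T_2z_2\|^2}{\nu-r}.$$
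Using $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$, we obtain the bound $64k\|z\|^2/(\nu-r-1)$. Finally, $\nu-r-1\ge\nu/2$. □

The next lemma uses two published facts about an irreducible complex projective variety $V$.

- **(F1)** Every irreducible component of the intersection of $V$ with finitely many hyperplanes has degree at most $\deg V$. This is Bézout's inequality (Fulton, 1998, Example 12.3.1).
- **(F2)** If $\dim V=p$, the restrictions to $V$ of the forms of degree $\ell$ span a space of dimension at most $\deg V\binom{\ell+p}{p}$ (Chardin, 1989).

**Lemma 2** (Packing the solutions of a linear system). *Let $M(\theta)$, $y(\theta)$ and $U(\theta)$ be real matrices of sizes $\nu\times\nu$, $\nu\times1$ and $n\times\nu$, whose entries are polynomials of degree at most $q$ in $\theta\in\mathbb R^p$. Let $M$ be invertible at $\theta_1,\dots,\theta_N$, and put $z_a=U(\theta_a)M(\theta_a)^{-1}y(\theta_a)$. Suppose that $\varepsilon\rho\le\|z_a-z_{a'}\|\le\rho$ for all $a\ne a'$, where $\rho>0$ and $0<\varepsilon\le1$. Then*
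$$\log N\le2p\log\{e^4q(1+\nu/p)/\varepsilon^2\}.$$

*Proof.* We may assume $N\ge2$. Embed $\mathbb P^p\times\mathbb P^\nu$, with affine coordinates $(\theta,w)$, by the forms of bidegree $(q,1)$. The image has degree $q^p\binom{\nu+p}{p}$. The $\nu$ equations $M(\theta)w=y(\theta)$ are hyperplane sections of it.

On the Zariski open set where $(\theta,w)$ is finite and $\det M(\theta)\ne0$, their solution set is the graph of $\theta\mapsto M(\theta)^{-1}y(\theta)$. The closure $V$ of this graph is therefore an irreducible component of the intersection, and it has dimension $p$. By (F1), $\deg V\le q^p\binom{\nu+p}{p}$.

Put $\ell=\lceil\varepsilon^{-2}\log N\rceil$ and
$$f_a(z)=(1-\|z-z_a\|^2/\rho^2)^\ell .$$
Then $f_a(z_a)=1$, and $0\le f_a(z_{a'})\le1/N$ for $a'\ne a$. The matrix $(f_a(z_{a'}))$ is strictly diagonally dominant. So the $N$ functions $f_a(U(\theta)w)$ are linearly independent on the graph.

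The constant $1$ and the coordinates of $U(\theta)w$ are dehomogenized linear forms of the embedding. Thus each $f_a(U(\theta)w)$ is a dehomogenized form of degree $2\ell$. By (F2),
$$N\le q^p\binom{\nu+p}{p}\binom{2\ell+p}{p}.$$
Write $u=p^{-1}\log N$. We have $\binom{j+p}{p}\le\{e(1+j/p)\}^p$ and $1+2\ell/p\le(3+2u)/\varepsilon^2$. Therefore
$$u\le\log\{e^2q(1+\nu/p)/\varepsilon^2\}+\log(3+2u).$$
The claim follows from $\log(3+2u)\le2+u/2$. □

In Lemmas 3 and 4, the matrices $A_\theta$, $\theta\in\Theta\subset\mathbb R^p$, are positive definite and have polynomial entries of degree at most $q$. We write $H_\theta=H(A_\theta)$ and $\Theta_k=\{\theta\in\Theta:\operatorname{Tr}H_\theta^2\le k\}$.

**Lemma 3** (Dimension-free covering numbers). *Let $k\ge p$, $v\in\mathbb R^n$ and $0<\varepsilon\le1$. Let $\rho>0$ satisfy $\rho\ge\sup_{\Theta_k}\|H_\theta v\|$. For $i=1,2$, the set $\{H_\theta^iv:\theta\in\Theta_k\}$ can be covered by at most*
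$$\exp\{Cp\log(eqk/(p\varepsilon))\}$$
*balls of radius $\varepsilon\rho$.*

*Proof.* First let $i=1$. Take points $H_{\theta_a}v$, $a\le N$, of the set, at mutual distances greater than $\varepsilon\rho$. Put $\nu=\lceil4096k/\varepsilon^2\rceil$. By Lemma 1 and Markov's inequality, each point is at distance less than $\varepsilon\rho/4$ from its projection $z_W$ with probability at least $1/2$. So some fixed $W$ has this property for at least $N/2$ of the indices.

With this $W$, put
$$U(\theta)=(A_\theta-I)[v,W],\qquad M(\theta)=U'(A_\theta+I)U+\eta I,\qquad y(\theta)=U'(A_\theta-I)v .$$
The entries have degree at most $3q$, and $M$ is invertible on $\Theta$ when $\eta>0$. Since $(A_\theta-I)v=(A_\theta+I)H_\theta v$, the vector $UM^{-1}y$ tends to $z_W$ as $\eta\downarrow0$. For small $\eta$, the vectors $UM^{-1}y$ at the retained indices therefore have mutual distances between $\varepsilon\rho/2$ and $5\rho/2$.

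Lemma 2, with degree $3q$, size $\nu+1$ and ratio $\varepsilon/5$, gives $\log N\le Cp\log(eqk/(p\varepsilon))$. A maximal separated subset is a cover, and its centres belong to the set.

Now let $i=2$. Take such a cover of $\{H_\theta v\}$ with radius $\varepsilon\rho/2$ and centres $z_a$. Since $\|H_\theta z_a\|\le\rho$, the first case provides a cover of each set $\{H_\theta z_a:\theta\in\Theta_k\}$ with radius $\varepsilon\rho/2$. Since $\|H_\theta^2v-H_\theta z_a\|\le\|H_\theta v-z_a\|$, the centres of these covers together give the required cover. □

**Lemma 4** (Uniform bound for quadratic forms). *There is a universal constant $C_0$ with the following property. Let $g\sim N(0,I_n)$ and $x\ge0$. With probability at least $1-e^{-x}$, for all $\theta\in\Theta$ and $i=1,2$,*
$$|g'H_\theta^ig-\operatorname{Tr}H_\theta^i|\le\tfrac14\operatorname{Tr}H_\theta^2+C_0\{p\log(eq)+x\}.$$

*Proof.* Fix $k\ge p$ with $\Theta_k$ nonempty, and fix $r\ge1$. Put $h=p\log(eqk/p)$ and
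$$S_i=\sup_{\Theta_k}|g'H_\theta^ig-\operatorname{Tr}H_\theta^i|,\qquad \rho=\sup_{\Theta_k}\|H_\theta g\|\le\|g\| .$$
Let $\tilde g$ be an independent copy of $g$. For symmetric $H$ we have $g'Hg-\tilde g'H\tilde g=(g+\tilde g)'H(g-\tilde g)$. Jensen's inequality and rotation invariance therefore give
$$\|S_i\|_{L^r}\le2\,\Big\|\sup_{\Theta_k}|\tilde g'H_\theta^ig|\Big\|_{L^r}.$$

For a set $\mathcal T$ in the centred ball of radius $\rho$, with covering numbers $N(u)$, Dudley's inequality (Vershynin, 2018, Section 8.1) states that
$$\Big\|\sup_{z\in\mathcal T}|\tilde g'z|\Big\|_{L^r}\le C\int_0^\rho\sqrt{\log N(u)}\,du+C\rho\sqrt r .$$
Apply this conditionally on $g$. By Lemma 3 the integral is at most $C\rho\sqrt h$. Hence
$$\|S_i\|_{L^r}\le C\sqrt{h+r}\,\|\rho\|_{L^r}.$$
Also $\rho^2\le k+S_2$. So $\|\rho\|_{L^r}^2\le k+C\sqrt{h+r}\,\|\rho\|_{L^r}$, which gives $\|\rho\|_{L^r}\le\sqrt k+C\sqrt{h+r}$. By Markov's inequality, for each $i$ and with probability at least $1-e^{-r}$,
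$$S_i\le C\{\sqrt{k(h+r)}+h+r\}. \tag{5}$$

Put $y=p\log(eq)+x$. Apply (5) with $k=2^jy$ and $r=x+j+2$, for $j=0,1,2,\dots$. The failure probabilities sum to less than $e^{-x}$. For these values,
$$h=p\log(eq)+p\log(y/p)+pj\log2\le(j+2)y,\qquad r\le(j+3)y .$$
The right side of (5) is therefore at most
$$Cy\{\sqrt{2^j(2j+5)}+2j+5\}\le2^{j-3}y+C'y$$
for a universal $C'$. Given $\theta$, use the least $j$ with $\operatorname{Tr}H_\theta^2\le2^jy$. Then either $j=0$ or $2^{j-3}y<\frac14\operatorname{Tr}H_\theta^2$. □

**Lemma 5** (Properties of the loss).

*(a) $d^2(\Xi_1,\Xi_3)\le4d^2(\Xi_1,\Xi_2)+4d^2(\Xi_2,\Xi_3)$.*

*(b) If $F$ is $n\times(n-k)$ with full column rank, then $0\le d^2(\Xi,\Psi)-d^2(F'\Xi F,F'\Psi F)\le2k$.*

*(c) For $0<\delta\le1$, we have $(1+\delta)^{-1}a'\Xi a\le a'\Psi a\le(1+\delta)a'\Xi a$ on a subspace of codimension at most $9d^2(\Xi,\Psi)/\delta^2$.*

*Proof.* Let $N(u;\Xi,\Psi)$ be the number of eigenvalues of $\Xi^{-1}\Psi$ above $e^u$. By the Courant–Fischer theorem, it is the least codimension of a subspace on which $a'\Psi a\le e^ua'\Xi a$. With $\varphi(u)=\tanh^2(u/2)$,
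$$d^2(\Xi,\Psi)=\sum_i\varphi(|\log\lambda_i|)=\int_0^\infty\{N(u;\Xi,\Psi)+N(u;\Psi,\Xi)\}\,d\varphi(u).$$
Intersecting subspaces gives $N(2u;\Xi_1,\Xi_3)\le N(u;\Xi_1,\Xi_2)+N(u;\Xi_2,\Xi_3)$. Integrate this inequality and its counterpart with the order of the matrices reversed. Since $\varphi(u)\le4\varphi(u/2)$, this proves (a).

Restriction to a subspace of codimension $k$ lowers each $N$ by an amount between $0$ and $k$, which proves (b). For (c), discard the generalized eigenvectors with $|\log\lambda_i|>\log(1+\delta)$. Each of them contributes at least $\delta^2/9$ to $d^2$. □

Define the symmetric, data dependent quantity
$$\mathcal E(\Xi,\Psi)=(KX)'(\Xi^{-1}+\Psi^{-1})KX .$$

**Lemma 6** (Identities for a pair of matrices). *Put $g=\Xi^{-1/2}X$ and $H=H(\Xi^{-1/2}\Psi\Xi^{-1/2})$.*

*(a) $G(\Xi,\Psi)=(g'Hg-\operatorname{Tr}H)-\frac34(g'H^2g-\operatorname{Tr}H^2)-\frac12\operatorname{Tr}H^2$.*

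*(b) $G(\Xi,\Psi)+G(\Psi,\Xi)=\frac12d^2(\Xi,\Psi)+\frac14\mathcal E(\Xi,\Psi)$.*

*(c) If $\Xi,\Psi\succeq sI$ with $s>0$, then*
$$\|(\Xi^{-1}-\Psi^{-1})X\|^2\le2\mathcal E(\Xi,\Psi)/s,\qquad\|\Xi^{-1}-\Psi^{-1}\|_F^2\le4d^2(\Xi,\Psi)/s^2 .$$

*(d) If $X\sim N(0,\Xi)$, then $d^2(\Xi,\Psi)\le\mathbb E\,\mathcal E(\Xi,\Psi)\le4\,\mathrm{KL}(\Xi,\Psi)$.*

*Proof.* We have $K=\Xi^{1/2}H\Xi^{-1/2}$ and $2(\Xi+\Psi)^{-1}=\Xi^{-1/2}(I-H)\Xi^{-1/2}$. Substituting in (3) gives (a). Exchanging $\Xi$ and $\Psi$ changes the sign of $K$, which gives (b).

For (c), put $T=\Xi^{-1}+\Psi^{-1}\preceq(2/s)I$. Then $\Xi^{-1}-\Psi^{-1}=TK$, and the first bound follows from $T^2\preceq(2/s)T$. The symmetric matrix $T^{-1/2}(\Xi^{-1}-\Psi^{-1})T^{-1/2}$ is similar to $K$. Its squared Frobenius norm is therefore $d^2$, which gives the second bound.

For (d), let $\mu_i$ be the eigenvalues of $\Psi^{-1}\Xi$. Then
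$$\mathbb E\,\mathcal E=\sum_i\frac{(\mu_i-1)^2}{\mu_i+1}\ge d^2,\qquad 2\,\mathrm{KL}=\sum_i(\mu_i-1-\log\mu_i).$$
Finally, $\mu-1-\log\mu\ge(\sqrt\mu-1)^2\ge(\mu-1)^2/\{2(\mu+1)\}$. □

**PROOF OF THEOREM 1.** Let $\Xi\in\mathcal M_m$, and consider any model $\mathcal M_{m'}=\{\Psi_\theta\}$ in the list. Either $\Xi^{-1/2}\Psi_\theta\Xi^{-1/2}$ or its inverse is polynomial of degree at most $q_{m'}$. Inversion only changes the sign of $H$, so Lemma 4 applies in both cases.

Use Lemma 4 with $x+\Delta_{m'}$ in place of $x$, and take a union bound over $m'$. Since $\frac74\cdot\frac14<\frac12$, Lemma 6(a) shows that with probability at least $1-e^{-x}$,
$$G(\Xi,\Psi)\le\tau(D_{m'}+x)\qquad\text{for all }m'\text{ and all }\Psi\in\mathcal M_{m'} .$$
On this event, $Q_n(\Xi,m)\le\tau(D_m+x)$. By (4),
$$G(\Xi,\widehat\Xi)-\tau D_{\widehat m}+\tau D_m\le Q_n(\Xi,m),$$
$$G(\widehat\Xi,\Xi)-\tau D_m+\tau D_{\widehat m}\le Q_n(\widehat\Xi,\widehat m)\le Q_n(\Xi,m)+1 .$$
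Add these inequalities, and use Lemma 6(b) and $D_m\ge1$. Writing $V_\Xi=d^2(\Xi,\widehat\Xi)+\mathcal E(\Xi,\widehat\Xi)$, we obtain
$$\mathbb P_\Xi\{V_\Xi>C_1(D_m+x)\}\le e^{-x} \tag{6}$$
for a universal $C_1$. This proves (i).

Now let $\Xi$ be arbitrary, and let $\Psi\in\mathcal M_m$. Applying (6) under $N(0,\Psi)$ gives $\mathbb E_\Psi\exp\{V_\Psi/(2C_1)\}\le2e^{D_m/2}$. The entropy inequality $\mathbb E_\Xi f\le\mathrm{KL}(\Xi,\Psi)+\log\mathbb E_\Psi e^f$ then yields
$$\mathbb E_\Xi\{d^2(\Psi,\widehat\Xi)+\mathcal E(\Psi,\widehat\Xi)\}\le C\{\mathrm{KL}(\Xi,\Psi)+D_m\}. \tag{7}$$
Combine (7) with Lemmas 5(a) and 6(d), and take the infimum over $m$ and $\Psi$. This proves (ii). □

**PROOF OF COROLLARIES 1 AND 2.** Take the subspace given by Lemma 5(c) with $\delta=1$ and $\Psi=\widehat\Xi$. On its intersection with the range of $\Sigma$, we have $a'\widehat\Xi a>2\sigma^2\|a\|^2$ for $a\ne0$. On its intersection with $\ker\Sigma$, we have $a'\widehat\Xi a\le2\sigma^2\|a\|^2$. Hence $|\hat r-r|\le9d^2(\Xi,\widehat\Xi)$, which gives Corollary 1.

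The functions $\vartheta\mapsto d^2(\Xi_{n,\theta},\Xi_{n,\vartheta})$ are continuous, and they are nondecreasing in $n$ by Lemma 5(b). By Dini's theorem they diverge uniformly on each compact set $\{\vartheta:|f(\vartheta)-f(\theta)|\ge\varepsilon\}$. By Theorem 1, their values at $\hat\theta_n$ are bounded in probability. This gives Corollary 2. □

**PROOF OF THEOREM 2.** Since $\tilde\pi=\mathbb E(\pi\mid X)$, the excess risk equals $\sigma^4\mathbb E\|(\Xi^{-1}-\widehat\Xi^{-1})X\|^2$. For any $\Psi\in\mathcal M_m$, Lemma 6(c) bounds it by
$$4\sigma^2\,\mathbb E\{\mathcal E(\Xi,\Psi)+\mathcal E(\Psi,\widehat\Xi)\}.$$
Apply Lemma 6(d) and (7), and take the infimum. □

**PROOF OF THEOREM 3.** Scale so that $\sigma_0=1$. We first study a fit that uses all the sites. Let $X^*=X+\sqrt b\,\zeta$, where $\zeta\sim N(0,I)$ is independent of $X$. Let $\widehat\Xi+bI$ be the estimator computed from $X^*$ with the shifted models. Put
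$$E=\Xi^{-1}-\widehat\Xi^{-1},\qquad E^*=(\Xi+bI)^{-1}-(\widehat\Xi+bI)^{-1}.$$
By (6) and Lemma 6(c),
$$\mathbb E\|E^*X^*\|^2\le CD_m/b,\qquad\mathbb E\|E^*\|_F^2\le CD_m/b^2 .$$
The resolvent identity gives $E=(I+b\widehat\Xi^{-1})E^*(I+b\Xi^{-1})$, and both outer factors have norm at most $2b$. Moreover,
$$(I+b\Xi^{-1})X=X^*+\xi,\qquad\xi=b\Xi^{-1}X-\sqrt b\,\zeta .$$
The vector $\xi$ is uncorrelated with $X^*$, and hence independent of it. Its covariance is at most $2b^2I$. Consequently,
$$\mathbb E\|EX\|^2+\mathbb E\|E\|_F^2\le Cb^2D_m . \tag{8}$$

Put $\eta_i=X_i-k_i(\Xi)$. The definition of $k_i$ gives
$$k_i(\widehat\Xi)-k_i(\Xi)=\{(EX)_i-\eta_iE_{ii}\}/(\widehat\Xi^{-1})_{ii},$$
and $1/(\widehat\Xi^{-1})_{ii}\le\widehat\Xi_{ii}\le b$. Let $a=2\log(4/\delta)$ and $\mathcal G_i=\{X_i^2\le ab,\ \eta_i^2\le ab\}$. Both $X_i$ and $\eta_i$ are centred Gaussian with variance at most $b$, so $\mathbb P(\mathcal G_i^c)\le\delta/2$. By (8),
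$$\sum_i\mathbb E\big[|k_i(\widehat\Xi)-k_i(\Xi)|^2\,\mathbf 1_{\mathcal G_i}\big]\le Cab^5D_m . \tag{9}$$

Given $X$, the input to $\widehat\Xi^{(i)}$ differs in law from $X^*$ only in coordinate $i$. That coordinate is $N(0,b/2)$ instead of $N(X_i,b)$. The ratio of these densities is at most $\sqrt2\exp(X_i^2/b)$, and so it is at most $\sqrt2e^a$ on $\mathcal G_i$. Thus (9) holds for $\widehat\Xi^{(i)}$ with right side $Cae^ab^5D_m\le C\delta^{-3}b^5D_m$. Markov's inequality at level $\delta/2$ completes the proof. □

**PROOF OF THEOREM 4.** (i) Put $N=q+1$ and $\ell=\lceil\log N\rceil$. Split $n=pN\ell$ coordinates into $p$ groups, each made of $N$ cells of size $\ell$. For $\theta\in\{1,\dots,N\}^p$, let $\pi$ have independent $N(0,1)$ entries on cell $\theta_j$ of group $j$, for each $j$, and zeros elsewhere. By Lagrange interpolation this is a polynomial model of degree $q$.

Give $\theta$ the uniform prior, under which the groups are independent. The mutual information between $\theta_j$ and $X$ is at most $\mathrm{KL}(2I_\ell,I_\ell)\le\ell/6$. For $N\ge16$, Fano's inequality shows that every guess of $\theta_j$ errs with probability at least $1/2$. For each of the finitely many smaller $N$, the least error probability is positive, because the laws are mutually absolutely continuous. So the error probability is always at least a universal $c_0>0$.

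Given any estimator $\check\Xi$, let $\Xi_{\check\theta}$ be a member of the model nearest to it in $d^2$. By Lemma 5(a),
$$(2\ell/9)\,\#\{j:\check\theta_j\ne\theta_j\}=d^2(\Xi_\theta,\Xi_{\check\theta})\le8d^2(\Xi_\theta,\check\Xi).$$
Taking expectations gives the estimation bound.

The oracle $\tilde\pi$ equals $X/2$ on the active cells and zero elsewhere. The excess risk of any predictor is its mean squared distance from $\tilde\pi$. In the first group, let $w_a$ be the posterior probability of cell $a$, and let $X_{[a]}$ be the data in that cell. The least prior average of the excess risk is
$$\frac p4\sum_a\mathbb E\,w_a(1-w_a)\|X_{[a]}\|^2=\frac p4\,\mathbb E\,(1-w_{\theta_1})\|X_{[\theta_1]}\|^2 .$$
Here $\mathbb E(1-w_{\theta_1})\ge c_0$, since this is the error probability of a draw from the posterior. Also $\|X_{[\theta_1]}\|^2\sim2\chi^2_\ell$, and $\mathbb P(\chi^2_\ell\le c_1\ell)\le c_0/2$ for a small universal $c_1$. The display is therefore at least $c_0c_1p\ell/4$.

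(ii) Write $n=2k+2$ and $M=4e^{50k}$. For a nonnegative definite $2\times2$ matrix $\Omega$, let
$$\Xi_\Omega=I_n+\operatorname{diag}(M\Omega,\Omega,\dots,\Omega).$$
Let the true value be $\Omega=I_2$, and split $X$ into pairs $X_{[0]},\dots,X_{[k]}$. By Markov's inequality, with probability at least $0.8$ we have both $\|X_{[0]}\|^2\le40M$ and $\sum_{i\ge1}\|X_{[i]}\|^2\le40k$.

On this event, the criterion $X'\Xi_\Omega^{-1}X+\log\det\Xi_\Omega$ at $\Omega=X_{[0]}X_{[0]}'/M$ is at most
$$1+\log(41M)+40k+k\log41\le\log M+49k .$$
At every $\Omega\succeq I_2/2$ it is at least $2\log(M/2)=\log M+50k$. Thus every likelihood maximizer $\widehat\Omega$ has an eigenvalue below $1/2$. Then $\Xi^{-1}\Xi_{\widehat\Omega}$ has at least $k$ eigenvalues below $3/4$, and so $d^2\ge k/49$. □

**Remark 3.** In the example for (i) with $p=1$, give the effects in cell $a$ the precision $(\vartheta_1M^a+\vartheta_2M^{-a})/2$, where $(\vartheta_1,\vartheta_2)=(M^{-\theta},M^\theta)$. As $M\to\infty$, the covariance matrices converge to those of the example. So a latent precision matrix that is linear in two parameters can already force a risk of order $\log L$.

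**PROOF OF THEOREM 5.** The contrasts $F'X$ and the models $F'\mathcal M_mF$ satisfy (A 1)–(A 3). Passing to contrasts does not increase KL, and hence does not increase $\mathcal B$. The first bound follows from Theorem 1 and Lemma 5(b).

Next, $Y(\Xi)-Y=\epsilon-\mathbb E(\epsilon\mid F'X)$ is centred and independent of $F'X$, whereas $Y(\widehat\Xi)-Y(\Xi)$ is a function of $F'X$. The excess risk is therefore
$$\sigma^4\,\mathbb E\big\|\{(F'\Xi F)^{-1}-(F'\widehat\Xi F)^{-1}\}F'X\big\|^2 .$$
This is the excess risk bounded by Theorem 2 when that theorem is applied to $F'X$. □

## References

[1] Baraud, Y., Birgé, L., Sart, M. (2017), "A new method for estimation and model selection: ρ-estimation," *Inventiones Mathematicae*, 207, 425–517.

[2] Barnhard, H. (2026), "Model averaging for spatial shrinkage," arXiv:2606.12324.

[3] Barron, A. R., Cover, T. M. (1991), "Minimum complexity density estimation," *IEEE Transactions on Information Theory*, 37, 1034–1054.

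[4] Basu, S., Pollack, R., Roy, M.-F. (2006), *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer.

[5] Bellec, P. C., Yang, D. (2019), "The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers," arXiv:1905.12517.

[6] Birgé, L. (2006), "Model selection via testing: an alternative to (penalized) maximum likelihood estimators," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 42, 273–325.

[7] Chardin, M. (1989), "Une majoration de la fonction de Hilbert et ses conséquences pour l'interpolation algébrique," *Bulletin de la Société Mathématique de France*, 117, 305–318.

[8] Cressie, N., Johannesson, G. (2008), "Fixed rank kriging for very large spatial data sets," *Journal of the Royal Statistical Society, Series B*, 70, 209–226.

[9] Dudley, R. M. (1978), "Central limit theorems for empirical measures," *Annals of Probability*, 6, 899–929.

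[10] Efron, B., Morris, C. (1972), "Empirical Bayes on vector observations: an extension of Stein's method," *Biometrika*, 59, 335–347.

[11] Fulton, W. (1998), *Intersection Theory*, 2nd ed., Springer.

[12] Halko, N., Martinsson, P. G., Tropp, J. A. (2011), "Finding structure with randomness," *SIAM Review*, 53, 217–288.

[13] James, W., Stein, C. (1961), "Estimation with quadratic loss," *Proceedings of the Fourth Berkeley Symposium*, 1, 361–379.

[14] Jiang, J. (1996), "REML estimation: asymptotic behavior and related topics," *Annals of Statistics*, 24, 255–286.

[15] Kackar, R. N., Harville, D. A. (1984), "Approximations for standard errors of estimators of fixed and random effects in mixed linear models," *Journal of the American Statistical Association*, 79, 853–862.

[16] Krahmer, F., Mendelson, S., Rauhut, H. (2014), "Suprema of chaos processes and the restricted isometry property," *Communications on Pure and Applied Mathematics*, 67, 1877–1904.

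[17] Mardia, K. V., Marshall, R. J. (1984), "Maximum likelihood estimation of models for residual covariance in spatial regression," *Biometrika*, 71, 135–146.

[18] Nandy, S., Lim, C. Y., Maiti, T., "Estimating non-stationary spatial covariance matrix using multi-resolution knots," Technical Report RM 710, Department of Statistics and Probability, Michigan State University.

[19] Nychka, D., Bandyopadhyay, S., Hammerling, D., Lindgren, F., Sain, S. (2015), "A multiresolution Gaussian process model for the analysis of large spatial datasets," *Journal of Computational and Graphical Statistics*, 24, 579–599.

[20] Ozminkowski, S., Jiang, H., Neykov, M. (2026), "Statistical guarantees for covariance estimation with adversarial corruption under constraints," arXiv:2610.10840.

[21] Prasad, N. G. N., Rao, J. N. K. (1990), "The estimation of the mean squared error of small-area estimators," *Journal of the American Statistical Association*, 85, 163–171.

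[22] Qaqish, A., Banerjee, S., Li, D. (2026), "Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel," arXiv:2610.10080.

[23] Stein, M. L. (1999), *Interpolation of Spatial Data: Some Theory for Kriging*, Springer.

[24] Stein, M. L. (2014), "Limitations on low rank approximations for covariance matrices of spatial data," *Spatial Statistics*, 8, 1–19.

[25] Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.
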